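# An Exact Drift Threshold for Temporal-Difference Learning with Bisimulation-based Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pavse et al. (2025) proved that KROPE, a bisimulation-based representation, stabilizes least-squares policy evaluation on a fixed data distribution. Value functions are more often trained by stochastic temporal-difference (TD) updates, on data whose distribution changes during training. We determine how far the guarantee extends to that setting.

On any fixed distribution, plain off-policy TD(0) with KROPE features reaches squared Bellman error $O(n^{-1/2})$ after $n$ steps, with no dependence on dimension or conditioning. Under drift it can diverge, for every positive discount factor and however slow the drift.

Suppose no sampling probability shrinks by more than a factor $1-\varepsilon$ per step. As $\varepsilon\to0$, the critical weight decay for preventing divergence is $(\kappa(\gamma)+o(1))\,\varepsilon$, where

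$$\kappa(\gamma)=\frac12\cdot\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}}.$$

The same constant governs replay buffers that never discard data. With step sizes $t^{-a}$, $\frac12<a<1$, the worst-case growth exponent of the error is exactly $a\,\kappa(\gamma)$.

## 1 Introduction

Off-policy TD learning with function approximation can diverge (Baird, 1995). One remedy is to keep the algorithm and change the features. Pavse et al. (2025) do this with KROPE, whose inner products obey a $\pi$-bisimulation recursion. Their Theorem 1 shows that such features make least-squares policy evaluation (LSPE) converge.

The recursion does not involve the data distribution, so one may hope that the features protect against much more. Two obstacles arise. First, TD(0) does not invert the feature covariance as LSPE does, and it can diverge even when the features express every function. Second, replay buffers, priorities and changing behavior policies all move the sampling distribution. This leads to our question:

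> ***Do KROPE representations stabilize TD learning, and how much drift in the data can they withstand?***

Our contributions are as follows.

1. We prove a dimension-free rate for plain TD(0) with KROPE features under every fixed distribution (Section 3.2).
2. We construct finite MDPs with exact KROPE features on which arbitrarily slow drift makes TD(0) diverge (Sections 3.3 and 4).
3. We prove that these examples are the worst possible, including the constant $\kappa(\gamma)$, even against adaptive sampling (Section 3.3).
4. We find the exact growth exponent for append-only buffers with decaying step sizes (Section 3.4).

## 2 Background

### 2.1 Problem Setup and Notation

Let $\mathcal X$ be the state-action space, $r:\mathcal X\to[-1,1]$ the reward, $\gamma\in(0,1)$ the discount factor, and $H=1/(1-\gamma)$. The target policy $\pi_e$ induces a Markov kernel $P$ on $\mathcal X$ and has action-value function $q^{\pi_e}$.

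A representation is a bounded measurable map $\phi$ from $\mathcal X$ into a separable Hilbert space. We write $\mathcal H$ for the closed span of $\phi(\mathcal X)$ and $\psi=P\phi$ for the expected next feature.

**Definition 1 (KROPE representation).** The map $\phi$ is a KROPE representation if, for all $x,y\in\mathcal X$,

$$\phi(x)\cdot\phi(y)=1-\tfrac12|r(x)-r(y)|+\gamma\,\psi(x)\cdot\psi(y).\tag{1}$$

This is the kernel equation of Pavse et al. with reward range $[-1,1]$. We allow infinite dimension, so that every MDP has a solution.

### 2.2 TD Learning under Drift

At step $t$, given the past, the learner draws $x_t\sim\nu_t$ and $x_t'\sim P(\cdot\mid x_t)$. TD(0) with step size $\alpha_t$ and weight decay $\lambda\ge0$ is

$$\theta_{t+1}=(1-\lambda)\theta_t+\alpha_t\delta_t\,\phi(x_t),\qquad \delta_t=r(x_t)+\gamma\,\phi(x_t')\cdot\theta_t-\phi(x_t)\cdot\theta_t.\tag{2}$$

The *schedule* $(\nu_t)$ may depend on the past in any way.

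**Definition 2 (Drift).** A schedule has *forgetting rate* $\varepsilon$ if $\nu_{t+1}\ge(1-\varepsilon)\nu_t$ for all $t$. A schedule indexed from $t=1$ is *append-only* if $(t+1)\nu_{t+1}\ge t\nu_t$ for all $t$.

The first condition describes an exponentially weighted buffer with memory $1/\varepsilon$. The second describes uniform sampling from a buffer that gains one item per step.

We write $B_\nu=\mathbb E_\nu[\phi\phi^\top]$. The squared Bellman error is

$$\mathcal E_\nu(\theta)=\mathbb E_\nu\big[(r+\gamma\,\psi\cdot\theta-\phi\cdot\theta)^2\big].$$

### 2.3 Related Works

**Stable representations.** KROPE builds on the kernel of Castro et al. (2023). Ghosh and Bellemare (2020) show that an invariant subspace stabilizes TD(0) when its basis is orthonormal under the data distribution. Perdomo et al. (2022) and Wu et al. (2025) characterize convergence of linear methods for a given distribution. Chang et al. (2022) describe linear Bellman completeness through a norm-bounded linear model, as in Lemma 1 below.

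The closest result is due to Sutton et al. (2008). They prove that TD planning in a linear model of numerical radius at most one converges under every fixed distribution with nonsingular covariance. Their argument, combined with Lemma 1, already gives asymptotic stability of finite-dimensional KROPE features. It gives no dimension-free rate and does not treat drift.

**Rates and regularization.** Bhandari et al. (2018) and Berthier et al. (2022) prove conditioning-free rates for on-policy TD. Overmars et al. (2025) study off-policy TD(0) for reversible chains. Manek and Kolter (2022) show that the weight decay needed by general off-policy features can ruin the estimate.

**Time-varying systems.** Two ideas are borrowed from control theory. The potential in Lemma 2 was suggested by the multiplier method for gains of bounded logarithmic variation (Freedman and Zames, 1968). Rotating a stable system to make it unstable goes back at least to Markus and Yamabe (1960). To our knowledge, the exact threshold and its attainment by KROPE features are new.

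## 3 Stability of TD Learning with KROPE Representations

All proofs appear in Appendix A.

### 3.1 The Linear Model behind KROPE

**Lemma 1.** *Every MDP has a KROPE representation. For any KROPE representation, $|\phi(x)|^2\le H$, and there are $w\in\mathcal H$ and an operator $T$ on $\mathcal H$ with*

$$\phi\cdot w=r,\qquad \phi\cdot T\theta=\gamma\,\psi\cdot\theta,\qquad \|T\|\le\sqrt\gamma .$$

*Moreover, $\theta^*=(I-T)^{-1}w$ satisfies $\phi\cdot\theta^*=q^{\pi_e}$ and $|\theta^*|^2\le2H$.*

Throughout, $N=I-T$ and $e_t=\theta_t-\theta^*$.

Whenever $B_\nu$ is invertible, the population LSPE update is $\theta\mapsto w+T\theta$. LSPE is therefore unaffected by drift. The mean TD direction is $-B_\nu Ne$, which does depend on $\nu$.

### 3.2 Fixed Distributions

**Theorem 1.** *Let $\phi$ be a KROPE representation, $\nu$ any distribution, and $n\ge24H$. Run (2) with $\nu_t=\nu$, $\theta_0=0$, $\lambda=0$ and $\alpha_t=1/(16H^{3/2}\sqrt n)$. Let $\bar\theta=\sum_{t<n}\omega_t\theta_t$, where $\omega_t=\frac{2(n-1-t)}{n(n-1)}$. Then, for an absolute constant $C$,*

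$$\mathbb E\,\mathcal E_\nu(\bar\theta)\le C\,H^{7/2}/\sqrt n .$$

The algorithm uses no projection, importance weights or target network. If the normalized discounted occupancy of $\pi_e$ has density at most $C_0$ with respect to $\nu$, telescoping the Bellman residual bounds the mean squared error of the policy's estimated value by $C_0H^2\,\mathbb E\mathcal E_\nu(\bar\theta)$.

### 3.3 The Exact Threshold under Drift

Define

$$\sigma(\ell)=2\ell-\gamma\left(\ell+\tfrac12\right)^2 .$$

The constant $\kappa(\gamma)$ is the smaller root of $\sigma$, and $0<\sigma(\ell)\le1$ for $\kappa(\gamma)<\ell\le\frac12$.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and use a constant step size $\alpha>0$.*

**(a) Lower bound.** *For every $0<\ell<\kappa(\gamma)$ there are a finite MDP, a finite-dimensional KROPE representation and $c>0$ with the following property. Whenever $0<\varepsilon\le c$, $\alpha\ge\varepsilon/c$ and $0\le\lambda\le\varepsilon$, some deterministic schedule with forgetting rate $\varepsilon$ and some $\theta_0$ give*

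$$|\mathbb E\theta_t|\ge(1+\ell\varepsilon-\lambda)^t\quad\text{for all }t.$$

**(b) Upper bound.** *Let $\kappa(\gamma)<\ell\le\frac12$ and $\sigma=\sigma(\ell)$. Suppose that $\lambda\ge\ell\varepsilon$, and that $h=\lambda/\ell$ satisfies $0<h\le\sigma/24$ and $\alpha^2\le\sigma h/(256H^2)$. Then, for every MDP, KROPE representation, $\theta_0$ and schedule with forgetting rate $\varepsilon$, we have $\sup_t\mathbb E|e_t|^2<\infty$ and*

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E|e_t|^2\le\frac{5H}{\sigma^2},\qquad \limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,\mathcal E_{\nu_t}(\theta_t)\le K\sqrt{h/\alpha},$$

*where $K$ depends only on $\gamma$ and $\ell$.*

Both parts apply when $\varepsilon\to0$ with $\varepsilon\ll\alpha\ll\sqrt\varepsilon$. In this range the critical value of $\lambda/\varepsilon$ is exactly $\kappa(\gamma)$. It is about $\gamma/8$ for small $\gamma$, equals $9/22$ at $\gamma=0.99$, and is always below $1/2$.

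This is very little regularization. Features that diverge on a fixed distribution need $\lambda$ of order $\alpha$. With KROPE features one can take $\lambda=\varepsilon/2$ and $\alpha$ of order $\sqrt\varepsilon$. The average squared Bellman error is then $O(\varepsilon^{1/4})$, however the buffer is filled.

> **Takeaway #1.** No rate of drift is slow enough to make unregularized TD(0) safe for all KROPE representations. A weight decay of $\kappa(\gamma)$ divided by the buffer's memory is the exact asymptotic threshold.

### 3.4 Buffers That Never Forget

Keeping all data does not remove the problem. A decaying step size reduces the influence of old samples, and so acts as a form of forgetting.

**Theorem 3.** *Let $\lambda=0$ and $\alpha_t=\alpha_1t^{-a}$, with $\alpha_1>0$ and $\frac12<a<1$. Then*

$$\sup\ \limsup_{n\to\infty}\ \frac{\log\big(\frac1n\sum_{t\le n}\mathbb E|e_t|^2\big)^{1/2}}{\log n}=a\,\kappa(\gamma).$$

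*The supremum is over MDPs, KROPE representations, initial parameters and append-only schedules. Finite MDPs with deterministic schedules approach it.*

> **Takeaway #2.** Exact KROPE features, an append-only buffer and Robbins–Monro step sizes together still allow polynomial divergence.

## 4 The Divergence Counterexample

The MDP is a shift register of future expected rewards, with one action per state. A state is $x=(r,z)$, where $r\in\{\pm1\}$ is its reward and $z\in[-1,1]^m$. The next reward is a random sign with mean $z_1$, and the next register is $(z_2,\dots,z_m,0)$.

Index feature coordinates by $*,0,1,\dots,m$ and set

$$\phi(x)=\tfrac1{\sqrt2}\big(\sqrt H,\ r,\ \gamma^{1/2}z_1,\dots,\gamma^{m/2}z_m\big).$$

Then

$$\psi(x)=\tfrac1{\sqrt2}\big(\sqrt H,\ z_1,\ \gamma^{1/2}z_2,\dots,\gamma^{(m-1)/2}z_m,\ 0\big).$$

For two states, $\phi\cdot\tilde\phi-\gamma\,\psi\cdot\tilde\psi=\frac12(1+r\tilde r)=1-\frac12|r-\tilde r|$, so (1) holds exactly.

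The identities of Lemma 1 hold with $w$ equal to $\sqrt2$ in coordinate $0$ and zero elsewhere. The operator $T$ multiplies coordinate $*$ by $\gamma$. On coordinates $0,\dots,m$ it equals $\sqrt\gamma\,S$, where $S$ is the right shift.

The shift is nilpotent, so its eigenvalues suggest no danger. On long sinusoids, however, it acts almost as a rotation. We sample finitely many states whose register features lie in a plane of such sinusoids, and slowly rotate the direction that is sampled most. The error follows this direction and grows.

Any deterministic schedule here can be produced by a behavior policy along one trajectory. Take both the state set and the action set to be $\mathcal X$. Action $x$ pays $r(x)$ and leads to a state drawn from $P(\cdot\mid x)$. Let $\pi_e(s)=s$, let the features depend only on the action, and let the behavior policy draw its action from $\nu_t$.

## 5 Limitations and Future Work

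Like Theorem 1 of Pavse et al., our results concern exact KROPE features. We do not analyze how they are learned.

The upper bounds assume a fresh next state at each update. This covers replay of stored transitions only when the dynamics are deterministic.

The constant $\kappa(\gamma)$ is sharp, but we do not claim that the accuracy bounds or the powers of $H$ are. The destabilizing states have total probability of order $\varepsilon/\alpha$. It remains open how the threshold falls when the feature covariance is bounded below.

## 6 Conclusion

The stability of KROPE extends from LSPE to plain off-policy TD(0), in any dimension and under any fixed distribution. It does not extend to drifting data. A shift-register example and a matching potential function show that the cost of drift is exactly $\kappa(\gamma)$ per unit of forgetting.

## A Theoretical Results

### A.1 Supporting Results for the Upper Bounds

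**Proof of Lemma 1.** For $u\in[-1,1]$, let

$$\chi(u)=2^{-1/2}\big(\mathbf 1_{[-1,u]},\mathbf 1_{[u,1]}\big)\in L^2[-1,1]^2 .$$

Then $\chi(u)\cdot\chi(v)=1-\frac12|u-v|$. Hence $\phi=\big(\gamma^{j/2}P^j(\chi\circ r)\big)_{j\ge0}$ solves (1).

Now let $\phi$ be any solution. Taking $x=y$ gives $\sup|\phi|^2\le1+\gamma\sup|\phi|^2$, so $|\phi|^2\le H$.

By (1), the map $\phi(x)\mapsto\big(\chi(r(x)),\sqrt\gamma\,\psi(x)\big)$ preserves inner products. It therefore extends to a linear isometry $W$ on $\mathcal H$. The vector $w_0=\chi(1)-\chi(-1)$ satisfies $\chi(u)\cdot w_0=u$ and $|w_0|^2=2$. So $w=W^*(w_0,0)$ and $T\theta=W^*(0,\sqrt\gamma\,\theta)$ have the stated properties.

The function $\phi\cdot\theta^*$ is a bounded solution of the Bellman equation, so it equals $q^{\pi_e}$. Finally, $\theta^*=W^*(w_0,\sqrt\gamma\,\theta^*)$ gives $|\theta^*|^2\le2+\gamma|\theta^*|^2$. ∎

**Lemma 2 (One step).** *Let $\kappa(\gamma)<\ell\le\frac12$ and $\sigma=\sigma(\ell)$. Assume*

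$$0<h\le\sigma/24,\qquad 0\le\lambda\le h/2,\qquad \alpha^2\le\sigma h/(256H^2).$$

*Suppose one step of (2) with distribution $\nu$ takes the error $e$ to $e'$. Put*

$$A=\frac{\alpha B_\nu}{(\ell+\frac12)h},\qquad R=(I+A)^{-1},\qquad R'=(I+(1-h)A)^{-1},\qquad V=e\cdot Re .$$

*Then*

$$\mathbb E[e'\cdot R'e']\le(1+2\ell h-2\lambda)V-\frac{\sigma h}2|e|^2+\Big(\frac{\sigma h}2+\frac{4\lambda}\sigma\Big)H.\tag{3}$$

**Proof.** Write $\Delta=e'-e$ and $D=|e|^2+2H$. By Lemma 1,

$$\mathbb E\Delta=-\lambda e-\lambda\theta^*-\alpha B_\nu Ne .$$

At $\theta^*$ the TD error is $\gamma\big(q^{\pi_e}(x')-Pq^{\pi_e}(x)\big)$, whose second moment is at most $H^2$. Thus $\mathbb E\delta^2\le2H^2+8H|e|^2$. Since also $|\theta|^2\le2D$,

$$\mathbb E|\delta\phi|^2\le8H^2D,\qquad \mathbb E|\Delta|^2\le(4\lambda^2+16\alpha^2H^2)D.\tag{4}$$

The operators $R$ and $R'$ commute, and $0\preceq R\preceq R'\preceq I$. Furthermore,

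$$R'-R=h(I-R)R'\preceq\tfrac h{1-h}R(I-R),\qquad R(I-R)\preceq\tfrac14I .$$

Hence $\|R'-R\|\le h/2$ and $R'\preceq R+hR(I-R)+\frac12h^2I$.

Let $y=Re$ and $p=e-y$, so that $Ay=p$. Expand $e'\cdot R'e'$ and use $h|e||\mathbb E\Delta|\le\frac14h^2|e|^2+\mathbb E|\Delta|^2$. This gives

$$\mathbb E[e'\cdot R'e']\le V+h\,y\cdot p+2y\cdot\mathbb E\Delta+h^2D+2\mathbb E|\Delta|^2,\tag{5}$$

where

$$2y\cdot\mathbb E\Delta=-2\lambda V-2\lambda\,y\cdot\theta^*-(2\ell+1)h\,p\cdot Ne .$$

Substitute $y=e-p$, $V=|e|^2-p\cdot e$ and $N=I-T$. The terms in $p\cdot e$ cancel:

$$\begin{aligned}
y\cdot p-(2\ell+1)\,p\cdot Ne-2\ell V&=-|p|^2+(2\ell+1)\,p\cdot Te-2\ell|e|^2\\
&\le(\ell+\tfrac12)^2|Te|^2-2\ell|e|^2\\
&\le-\sigma|e|^2 .
\end{aligned}$$

By (4) and the hypotheses, the last two terms of (5) total at most $(3h^2+32\alpha^2H^2)D\le\sigma hD/4$. Also,

$$2\lambda|y\cdot\theta^*|\le2\lambda|e|\sqrt{2H}\le\frac{\sigma h}4|e|^2+\frac{4\lambda H}{\sigma}.$$

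Adding these bounds gives (3). ∎

Along a run, let $A_t$ be the operator of Lemma 2 at step $t$, with parameter $h_t$, and let $V_t=e_t\cdot(I+A_t)^{-1}e_t$. Inversion reverses the order of positive operators. So (3) bounds the conditional expectation of $V_{t+1}$ whenever

$$A_{t+1}\succeq(1-h_t)A_t .\tag{6}$$

This holds even if $A_{t+1}$ depends on the sample drawn at step $t$.

### A.2 Supporting Results for the Lower Bounds

Let $Q_\vartheta$ be the planar rotation by angle $\vartheta$, and put $J=Q_{\pi/2}$ and $Z=\operatorname{diag}(1,-1)$. Define $\beta_*\in(0,\pi/2)$ by $\sin\beta_*=\sqrt\gamma$. Then $\kappa(\gamma)=\frac12\tan^2(\beta_*/2)$.

**Lemma 3 (A rotating plane).** *In the MDP of Section 4, for all large $m$ there is a matrix $U$ with two independent columns, supported on coordinates $2,\dots,m$, such that $U^\top NU=Q_{-\beta}$. Here $\beta\to\beta_*$ as $m\to\infty$.*

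**Proof.** Let $\varphi=\pi/2-\beta_*$. For $2\le j\le m$, let row $j$ of $U_0$ be $\sqrt{2/m}\,(\cos j\varphi,\sin j\varphi)$, and let the other rows vanish. Partial sums of $\exp(2ij\varphi)$ are bounded, so $U_0^\top U_0\to I$ and $U_0^\top SU_0\to Q_\varphi$. Therefore

$$U_0^\top NU_0\to I-\sqrt\gamma\,Q_\varphi=\cos\beta_*\;Q_{-\beta_*}.$$

For large $m$ the symmetric part of $U_0^\top NU_0$ is positive definite. Multiply $U_0$ on the right by the inverse square root of that part. The compression of $N$ becomes $I-(\tan\beta)J$, with $\beta\to\beta_*$. Multiplying the resulting matrix by $\sqrt{\cos\beta}$ gives $U$. ∎

**Lemma 4 (Rotating weights).** *Let $b>0$. For values of $\varrho$ arbitrarily close to $(1+4b^2)^{-1/2}$, there are an integer $L$ and a positive $\pi$-periodic trigonometric polynomial $f$ with $f-bf'>0$ such that the following holds. With $u_j=\pi j/L$ and $\zeta_j=(\cos u_j,\sin u_j)^\top$, for all $\vartheta$,*

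$$\frac1L\sum_{j=1}^Lf(u_j-\vartheta)=1,\qquad \frac1L\sum_{j=1}^Lf(u_j-\vartheta)\,\zeta_j\zeta_j^\top=\tfrac12Q_\vartheta(I+\varrho Z)Q_{-\vartheta}.$$

**Proof.** For a $\pi$-periodic function $F$, let $\hat F$ be the mean of $F(u)\exp(2iu)$. Choose a strictly positive $\pi$-periodic trigonometric polynomial $F$ of mean one with $|\hat F|$ close to one. A Fejér kernel mixed with a small constant will do. Set

$$f(u)=\int_0^\infty\exp(-s)\,F(u+bs)\,ds .$$

Then $f$ is positive, has mean one, and satisfies $f-bf'=F$ and $\hat f=\hat F/(1+2ib)$. Translate $F$ so that $\varrho=\hat f$ is real and positive.

The two identities hold with means over $u$ in place of the sums. For large $L$ the sums equal those means exactly, because the summands are trigonometric polynomials of bounded degree. ∎

**Lemma 5 (Growth).** *Fix $0<\ell<\kappa(\gamma)$. There are $b,g>0$, and choices of $\beta$ and $\varrho$ in Lemmas 3 and 4, with the following property. Suppose $h_t>0$ is uniformly small enough, $0\le\lambda\le h_t$, and $\vartheta_{t+1}=\vartheta_t+bh_t$. Then the planar recursion*

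$$v_{t+1}=\big[(1-\lambda)I-h_t\,g\,Q_{\vartheta_t}(I+\varrho Z)Q_{-\vartheta_t}Q_{-\beta}\big]v_t,\qquad t\ge t_0,\tag{7}$$

*has a solution with $|v_t|\ge\prod_{s=t_0}^{t-1}(1+\ell h_s-\lambda)$.*

**Proof.** Put $\tau=\tan(\beta/2)$, $b=\tau/2$ and $g=(1+\tau^2)/2$. In the rotating frame $\tilde v_t=Q_{-\vartheta_t}v_t$, the recursion becomes

$$\tilde v_{t+1}=\big[(1-\lambda)I+h_tG+O(h_t^2)\big]\tilde v_t,$$

where

$$G=-bJ-g(I+\varrho Z)Q_{-\beta}=-\tfrac{1-\tau^2}2I+\tfrac\tau2J-g\varrho\,ZQ_{-\beta}.$$

The matrix $ZQ_{-\beta}$ is a reflection and anticommutes with $J$. So the eigenvalues of $G$ are

$$\mu_\pm=-\tfrac{1-\tau^2}2\pm\sqrt{g^2\varrho^2-\tau^2/4}.$$

At $\varrho=(1+4b^2)^{-1/2}=(1+\tau^2)^{-1/2}$, the square root equals $\frac12$ and $\mu_+=\tau^2/2$. Since $\tau^2/2\to\kappa(\gamma)$ as $\beta\to\beta_*$, we can fix $\beta$ and $\varrho$ so that the eigenvalues are real and distinct, with $\mu_+>\ell$.

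Use coordinates $(v^+,v^-)$ in an eigenbasis of $G$. Suppose $|v^-|\le|v^+|$. For a constant $K$, after one step:

- the first coordinate has magnitude at least $(1-\lambda+h_t\mu_+-Kh_t^2)|v^+|$;
- the second has magnitude at most $(1-\lambda+h_t\mu_-+Kh_t^2)|v^+|$.

For small $h_t$, the cone $|v^-|\le|v^+|$ is therefore preserved, and $|v^+|$ is multiplied by at least $1+\ell h_t-\lambda$. Start from a large enough vector in the cone. ∎

**The finite MDP.** Fix these choices. Take $\rho>0$ so small that each vector $\pm\rho U\zeta_j$ equals $(\phi_1,\dots,\phi_m)$ for some register in $[-1,1]^m$. Let *group $j$* consist of the four states with these two registers and $r=\pm1$. Let $\mathcal X$ contain all groups and all states reachable from them. This set is finite and includes the two states with $z=0$.

For $s\in[0,1]$, let $\nu(s,\vartheta)$ spread mass $s\,f(u_j-\vartheta)/L$ evenly over group $j$. It spreads the remaining mass $1-s$ evenly over the two states with $z=0$.

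By sign symmetry, the covariance is block diagonal with blocks $\{*\}$, $\{0\}$ and $\{1,\dots,m\}$. By Lemma 4, the last block is

$$\tfrac12s\rho^2\,UQ_\vartheta(I+\varrho Z)Q_{-\vartheta}U^\top .$$

For a deterministic schedule,

$$\mathbb E\theta_{t+1}=(1-\lambda)\mathbb E\theta_t+\alpha_tB_{\nu_t}(w-N\,\mathbb E\theta_t).$$

The matrix $U^\top$ annihilates $w$. It also annihilates the images under $N$ of coordinates $*$ and $0$, because $U$ is supported on coordinates $2,\dots,m$.

Start with the parameter in the range of $U$. Then coordinates $1,\dots,m$ of $\mathbb E\theta_t$ keep the form $Uv_t$. By Lemma 3, $v_t$ obeys (7) whenever

$$\nu_t=\nu(s_t,\vartheta_t),\qquad s_t=\frac{2g\,h_t}{\rho^2\alpha_t}.\tag{8}$$

Finally, $(f-bf')/f$ has a positive minimum. So there is $\eta>0$ such that, for all $u$ and all small $h$,

$$f(u-bh)/f(u)\ge1-h+\eta h.\tag{9}$$

### A.3 Main Theoretical Results

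**Proof of Theorem 1.** Apply Lemma 2 with $\ell=\frac12$, $\sigma=1/H$ and $h=1/n$. Condition (6) holds because $A_t$ is constant. Thus

$$\mathbb EV_{t+1}\le\Big(1+\frac1n\Big)\mathbb EV_t-\frac{\mathbb E|e_t|^2}{2Hn}+\frac1{2n},\qquad V_0\le2H .$$

Divide by $(1+1/n)^{t+1}$ and sum over $t<n$. This gives

$$\frac1n\sum_{t<n}\mathbb E|e_t|^2\le14H^2 .\tag{10}$$

Write $e_{t+1}-e_t=-\alpha B_\nu Ne_t+\alpha\xi_t$, where the $\xi_t$ are martingale differences. With $\bar e=\bar\theta-\theta^*$, summation by parts gives

$$B_\nu N\bar e=\frac{2}{\alpha\,n(n-1)}\sum_{t<n}(e_0-e_t)+\sum_{t<n}\omega_t\xi_t .$$

By (10), the first term has root mean square $O(H/(\alpha n))=O(H^{5/2}/\sqrt n)$. By (4), (10) and $\omega_t\le2/n$, the second has root mean square $O(H^2/\sqrt n)$. Also $\mathbb E|N\bar e|^2=O(H^2)$.

Since $\mathcal E_\nu(\bar\theta)=N\bar e\cdot B_\nu N\bar e$, Cauchy–Schwarz finishes the proof. ∎

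**Proof of Theorem 2(a).** Use (8) with $h_t=\varepsilon$. If $c$ is small enough, $s_t$ is a constant in $[0,1]$, and Lemma 5 and (9) apply. The mass at $z=0$ is constant, so (9) shows that the schedule has forgetting rate $\varepsilon$.

We have $|\mathbb E\theta_t|\ge|Uv_t|$, and $U$ is injective. Lemma 5 gives the claim after rescaling $\theta_0=Uv_0$. ∎

**Proof of Theorem 2(b).** Since $h\ge\varepsilon$, condition (6) holds. With $\lambda=\ell h\le h/2$, inequality (3) gives

$$\mathbb EV_{t+1}\le\mathbb EV_t-\frac{\sigma h}2\Big(\mathbb E|e_t|^2-\frac{5H}{\sigma^2}\Big).$$

Summing proves the first average bound. Since $V_t\le|e_t|^2$, the same inequality shows that $\mathbb EV_t$ is bounded. Then $|e_t|^2\le(1+\|A_t\|)V_t$ and $\|B_{\nu_t}\|\le H$ give $\sup_t\mathbb E|e_t|^2<\infty$.

For the Bellman error, put $d_t=B_{\nu_t}Ne_t$ and $\mathcal E_t=\mathcal E_{\nu_t}(\theta_t)=Ne_t\cdot d_t$. The measure $\nu_{t+1}-(1-\varepsilon)\nu_t$ is nonnegative and has mass $\varepsilon$. Hence $B_{\nu_{t+1}}\preceq B_{\nu_t}+hHI$. Using $\|N\|\le2$,

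$$\mathcal E_{t+1}\le\mathcal E_t+2d_t\cdot N\Delta_t+4H|\Delta_t|^2+4hH|e_{t+1}|^2 .$$

The conditional mean of $\Delta_t$ is $-\lambda\theta_t-\alpha d_t$, and $d_t\cdot Nd_t\ge(1-\sqrt\gamma)|d_t|^2$. Now use (4), $|d_t|\le2H|e_t|$ and $\lambda,\alpha^2\le h$. For a constant $K_1$ depending only on $\gamma$,

$$\mathbb E\mathcal E_{t+1}\le\mathbb E\mathcal E_t-2\alpha(1-\sqrt\gamma)\,\mathbb E|d_t|^2+K_1h\big(1+\mathbb E|e_t|^2+\mathbb E|e_{t+1}|^2\big).$$

Summing shows that the long-run average of $\mathbb E|d_t|^2$ is $O(h/\alpha)$. Since $\mathcal E_t\le2|e_t||d_t|$, Cauchy–Schwarz gives the second average bound. ∎

**Proof of Theorem 3.** Both directions use $h_t=a/t$.

*Upper bound.* Fix $\ell\in(\kappa(\gamma),\frac12]$. The operator $A_t$ is a constant multiple of $t^{-a}\cdot tB_{\nu_t}$, and $tB_{\nu_t}$ is nondecreasing. Since $(1+1/t)^{-a}\ge1-a/t$, condition (6) holds.

Because $a>\frac12$, we have $\alpha_t^2/h_t\to0$. Lemma 2 therefore applies for all large $t$, and the finitely many earlier iterates are bounded. Thus, for large $t$,

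$$\mathbb EV_{t+1}\le\Big(1+\frac{2\ell a}t\Big)\mathbb EV_t-\frac{\sigma a}{2t}\big(\mathbb E|e_t|^2-H\big).$$

Dropping the term in $|e_t|^2$ gives $\mathbb EV_t=O(t^{2\ell a})$. Summing the inequality then gives

$$\frac1n\sum_{t\le n}\mathbb E|e_t|^2\le\sum_{t\le n}\frac{\mathbb E|e_t|^2}t=O(n^{2\ell a}).$$

Let $\ell$ decrease to $\kappa(\gamma)$.

*Lower bound.* Fix $0<\ell<\kappa(\gamma)$ and use (8) for $t\ge t_0$. Then $s_t$ is a constant multiple of $t^{a-1}$, so $s_t\le\frac12$ when $t_0$ is large.

By (9), each group's mass in $t\nu_t$ changes in one step by a factor of at least

$$(1+1/t)^a(1-h_t+\eta h_t)=1+\eta h_t+O(t^{-2})\ge1 .$$

The mass $t-ts_t$ at $z=0$ also increases when $t_0$ is large.

For $t<t_0$, keep the angle at $\vartheta_{t_0}$ and put $s_t=s_{t_0}(t/t_0)^a$. The increments of $ts_t$ then lie in $[0,1]$, so the whole schedule is append-only.

During these early steps, $\alpha_ts_t=\alpha_{t_0}s_{t_0}=O(1/t_0)$. The maps $v_t\mapsto v_{t+1}$ are therefore invertible for large $t_0$. So we can choose $\theta_1$ to make $v_{t_0}$ the starting vector of Lemma 5. Then

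$$|v_t|\ge\prod_{s=t_0}^{t-1}\Big(1+\frac{\ell a}s\Big)=\Omega(t^{\ell a}),$$

and $\mathbb E|e_t|^2\ge|\mathbb E\theta_t-\theta^*|^2=\Omega(t^{2\ell a})$. Let $\ell$ increase to $\kappa(\gamma)$. ∎
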